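# Heat flow estimation for a stochastic heat equation with arbitrary measurable diffusivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic heat equation governed by $\Delta_\vartheta=\nabla\cdot\vartheta\nabla$ on $(0,1)^d$, observed through local measurements at resolution $\delta$ over a fixed time horizon. The matrix-valued diffusivity $\vartheta$ is only assumed to be measurable and to obey two ellipticity bounds, whose ratio $\kappa$ is the contrast. We construct estimators of the eigenvalues of $\Delta_\vartheta$ and of the steady and transient response of the medium. For the principal eigenvalue, the error is, up to logarithms, $\delta$ times the $\ell^2$-norm of the energies that the eigenfunction places in the observation cells. A lower bound of the same order holds locally around each medium. In dimension one, and for small contrast in every dimension, this gives the rate $\delta^{1+d/2}$, which is optimal even for a constant diffusivity. In dimension two we determine the minimax exponent for every contrast. It equals $1+\min\{1,2/\sqrt\kappa\}$, so the parametric exponent is attainable exactly when $\kappa\le4$.

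## 1 Introduction

Local measurements of a stochastic partial differential equation (SPDE) were introduced by Altmeyer and Reiß [1] to estimate a smooth diffusivity. For a constant diffusivity and a full grid of measurements at resolution $\delta$, the optimal rate is $\delta^{1+d/2}$ [2]. With the aim of predicting heat distribution in heterogeneous media, Reiß, Strauch and Trottner [22] allowed one jump in dimension one. They retained the rate $\delta^{3/2}$ by assigning an artificial effective diffusivity to the single cell that contains the jump. Tiepner and Trottner [23] treated two phases in higher dimensions, and obtained the parametric rate when the phases are unions of grid cells.

All these results need the diffusivity to be nearly constant on most cells. In a composite or porous material this fails, since every cell may contain many interfaces. The practical question is then whether the heat flow can still be predicted, and what ignorance of the microstructure costs.

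Numerical homogenisation shows that any uniformly elliptic operator has an exponentially localised coarse description [8, 17, 18, 20]. Effective models have been fitted to coarse measurements of elliptic problems in [5, 15]. The closest statistical result is due to Chen and Sanz-Alonso [6], who use this localisation to estimate the precision matrix of a Gaussian field from independent samples, in relative spectral norm. Such a bound does not answer our question. The data contain about $\delta^{-2}$ effectively independent local samples, which suggests a relative error $\delta$, whereas the condition number is $\delta^{-2}$. Empirical covariances do not help either, because the slow modes are observed for only a bounded number of relaxation times.

We answer the question with no structural assumption on the medium. Theorem 3.1 bounds the error of explicit estimators by a deterministic measure of energy concentration. Theorem 3.8 gives a matching local lower bound for the principal eigenvalue and the steady response. Theorem 3.9 evaluates the worst case. For the principal eigenvalue, the minimax rate is $\delta^{3/2}$ in dimension one, up to logarithms and for every contrast $\kappa$. In dimension two it is
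$$\delta^{\,1+\min\{1,\,2/\sqrt\kappa\}+o(1)}.$$
The transition at $\kappa=4$ comes from Astala's sharp integrability exponent for quasiconformal maps [3]. In higher dimensions the rate is parametric up to logarithms for small contrast, and polynomially slower for $\kappa>4$.

Section 2 introduces the model and its coarse description. Section 3 defines the estimators and gives the main steps of the proofs. Section 4 discusses the results and their limits. Appendices A to C contain the technical arguments.

## 2 Background

Let $\Lambda=(0,1)^d$, fix $0<\underline\vartheta<\overline\vartheta$ and put $\kappa=\overline\vartheta/\underline\vartheta$. Let $\Theta$ be the set of all measurable maps $\vartheta$ from $\Lambda$ to the symmetric $d\times d$ matrices with eigenvalues in $[\underline\vartheta,\overline\vartheta]$. The form $\int\vartheta\nabla u\cdot\nabla v$ on $H_0^1(\Lambda)$ defines the self-adjoint operator $-\Delta_\vartheta$. We write $S_\vartheta(t)=e^{t\Delta_\vartheta}$, and denote the eigenvalues by $\lambda_1\le\lambda_2\le\dots$ and orthonormal eigenfunctions by $e_k$. For a cylindrical Brownian motion $W$ on $L^2(\Lambda)$, consider
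$$dX(t)=\Delta_\vartheta X(t)\,dt+dW(t),\qquad X(0)=0,\qquad t\in[0,T].\tag{2.1}$$
As in [1], the solution is the Gaussian process $\langle X(t),v\rangle=\int_0^t\langle S_\vartheta(t-s)v,dW(s)\rangle$, $v\in L^2(\Lambda)$.

### 2.1 Observation scheme

Let $\delta=1/n$ and $I=\{1,\dots,n\}^d$. Divide $\Lambda$ into cubes $C_i$, $i\in I$, with side $\delta$ and centres $x_i$. Fix $K\in C^\infty(\mathbb R^d)$ supported in $[-1/2,1/2]^d$, with $\|K\|_{L^2}=1$ and $\int K\ne0$. The last condition holds for every nonnegative point-spread function. With $K_{\delta,i}=\delta^{-d/2}K((\cdot-x_i)/\delta)$, we observe
$$X_{\delta,i}(t)=\langle X(t),K_{\delta,i}\rangle,\qquad X^\Delta_{\delta,i}(t)=\langle X(t),\Delta K_{\delta,i}\rangle,\qquad i\in I,\ t\in[0,T].$$
Their law is $\mathbb P_\vartheta$. The estimators use only the $X_{\delta,i}$, while the lower bounds allow both families.

Our first targets are the relaxation rates $\lambda_k$. For constant scalar $\vartheta$ we have $\lambda_1=d\pi^2\vartheta$, so $\lambda_1/(d\pi^2)$ is an effective diffusivity of the whole body. For $F_j=\sum_i(f_j)_iK_{\delta,i}$ with $f_1,f_2\in\mathbb R^I$, we also estimate
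$$\rho(\zeta)=\int F_1\,(\zeta-\Delta_\vartheta)^{-1}F_2,\qquad \eta(t)=\langle F_1,S_\vartheta(t)F_2\rangle .$$
Here $\rho(0)$ is the steady sensor reading produced by the source $F_2$, and $\eta(t)$ is the reading at time $t$ produced by the initial temperature $F_2$.

### 2.2 General setting

Constants may depend on $d,K,T,\underline\vartheta,\overline\vartheta$ and on fixed parameters such as $k,\gamma,t$, but not on $n$ or $\vartheta$. We take $n$ large. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le Cb\log^Cn$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $Z=\tilde O_{\mathbb P}(r)$ uniformly on $\Theta'$ if $\sup_{\vartheta\in\Theta'}\mathbb P_\vartheta(|Z|>r\log^Cn)\to0$ for some $C$, where $r$ may depend on $\vartheta$. Unmarked norms are $L^2$-, $\ell^2$- or operator norms.

Uniformly on $\Theta$, we have $\lambda_k\asymp k^{2/d}$ by the min-max principle, and by [7]
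$$\|S_\vartheta(t)\|_{L^\infty\to L^\infty}\le1,\qquad\|S_\vartheta(t)\|_{L^2\to L^\infty}\lesssim t^{-d/4}e^{-ct}.\tag{2.2}$$
Let $\Theta_{k,\gamma}=\{\vartheta\in\Theta:|\lambda_j-\lambda_k|\ge\gamma\text{ for all }j\ne k\}$. The class $\Theta$ is compact under $G$-convergence, which implies norm convergence of $(-\Delta_\vartheta)^{-1}$ on $L^2$ [12, Chapter 5]. Moreover, $\lambda_1$ is simple and $e_1>0$ [9, Theorem 8.38]. Hence $\Theta_{1,\gamma}=\Theta$ for some $\gamma>0$.

It is convenient to make the cells unit cubes. The unitary map $v\mapsto\tilde v=\delta^{d/2}v(\delta\,\cdot)$ turns $-\delta^2\Delta_\vartheta$ into an operator $A$ on $\Lambda_n=(0,n)^d$. Its bilinear form is $\mathfrak a(u,v)=\int\vartheta(\delta\,\cdot)\nabla u\cdot\nabla v$, and its eigenvalues are $\mu_k=\delta^2\lambda_k$. We keep the names $C_i,x_i$ after rescaling, and put $K_i=\tilde K_{\delta,i}$ and $d_i=\operatorname{dist}(C_i,\partial\Lambda_n)$. Define the isometry $Bu=\sum_iu_iK_i$. Then
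$$Y(t)=\big(\delta^{-1}X_{\delta,i}(\delta^2t)\big)_{i\in I},\qquad 0\le t\le Tn^2,$$
is $B^*$ applied to a solution of $dX=-AX\,dt+dW$. The response of the medium is encoded in
$$G(z)=B^*(A+z)^{-1}B,\qquad\text{since}\quad\rho(\zeta)=\delta^2f_1^\top G(\delta^2\zeta)f_2 .$$

The matrix $G(0)$ has long range, but its inverse is local. For $z=0$ this is known from [17, 20]. We need a version for complex $z$. Let $\mathbf 1_j$ be the $j$-th unit vector and $|i-j|$ the maximum distance on $I$.

**2.1 Proposition.** *There are $c_0,c>0$ such that the following holds uniformly for $\operatorname{Re}z>-c_0$.*

*(i) For each $u\in\mathbb C^I$ there is a unique $\Phi_zu\in H_0^1(\Lambda_n)$ with $B^*\Phi_zu=u$ and $(A+z)\Phi_zu\in\operatorname{ran}B$. Define $Q(z)$ by $(A+z)\Phi_z=BQ(z)$. Then $\Phi_z$ and $Q(z)$ are holomorphic, and*
$$\|\Phi_z\mathbf 1_j\|_{H^1(C_i)}+|(Q(z)-z\operatorname{Id})_{ij}|\lesssim e^{-c|i-j|}.$$

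*(ii) We have $Q(z)^\top=Q(z)$ and $M:=Q'(0)=\Phi_0^*\Phi_0$. If $-z$ is not an eigenvalue of $A$, then $Q(z)=G(z)^{-1}$. If $\mu_k<c_0$, then $Q(-\mu_k)B^*\tilde e_k=0$ and $\tilde e_k=\Phi_{-\mu_k}B^*\tilde e_k$.*

*(iii) $|\sum_jQ(0)_{ij}|\lesssim e^{-cd_i}$.*

*(iv) $|G(s)_{ij}|\lesssim s^{-1}e^{-c\sqrt s|i-j|}$ for $0<s\le1$.*

*Proof.* See Appendix A. ∎

We measure vectors in the energy norm $\|u\|_E^2=u^*Q(0)u$, which is the minimum of $\mathfrak a(v,\bar v)$ subject to $B^*v=u$. Its dual norm is $\|\cdot\|_{E'}$. For a matrix $H$ we put $\|H\|_E=\sup|u^\top Hv|/(\|u\|_E\|v\|_E)$. Poincaré's inequality gives $\|u\|\le\|\Phi_0u\|\lesssim n\|u\|_E$. Together with Cauchy's estimates, this yields for $|z|\le c_0/2$
$$\|H\|_E\lesssim n^2\|H\|,\quad\|M\|_E\lesssim n^2,\quad\|Q'(z)-M\|_E\lesssim n^2|z|,\quad\|Q(z)-Q(0)-zM\|_E\lesssim n^2|z|^2.\tag{2.3}$$

### 2.3 Motivation: A model with known microstructure

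The following heuristic is not used in the proofs. Suppose that $\vartheta=\vartheta_0+\sum_ih_i\mathbf 1_{C_i}\operatorname{Id}$ with $\vartheta_0$ known and $h_i$ small. One local measurement determines a diffusivity to accuracy $\delta$ [1]. So imagine observing each $h_i$ with an independent $N(0,\delta^2)$ error. To first order, $\lambda_1$ changes by $\sum_ih_i\int_{C_i}|\nabla e_1|^2$. The natural estimator then has standard deviation $\delta\,\mathcal E_\delta(e_1)$, where
$$\mathcal E_\delta(v)=\Big(\sum_{i\in I}\Big(\int_{C_i}|\nabla v|^2\Big)^2\Big)^{1/2},\qquad\delta^{d/2}\|\nabla v\|^2\le\mathcal E_\delta(v)\le\|\nabla v\|^2.\tag{2.4}$$
Evenly spread energy gives the parametric rate, and concentrated energy gives a slower one. We will attain this benchmark without knowing $\vartheta_0$.

On $\Lambda_n$ we use the norms $N_p(v)=(\sum_i\|\nabla v\|_{L^2(C_i)}^p)^{1/p}$. Note that $\mathcal E_\delta(v)=n^2N_4(\tilde v)^2$.

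## 3 Proposed method and its convergence analysis

Short time increments of $Y$ reveal $G(s)$ when $s$ is not too small. We invert these matrices and extrapolate $Q$ to the macroscopic range $|z|\approx n^{-2}$. We then impose conservation of heat, in the form of Proposition 2.1(iii). This puts the estimation error in divergence form, so that it averages out over the cells.

### 3.1 Definition of the estimators

Set $m=d+1$, $\ell=\lceil\log^2n\rceil$ and $L=\ell^2$. Let
$$s_l=\sin^2\big((2l-1)\pi/(4\ell)\big)\ge(2\ell)^{-2},\qquad l=1,\dots,\ell,$$
be the Chebyshev nodes of $[0,1]$, with Lagrange polynomials $p_l$. The matrix $[H]_L$ is obtained from $H$ by setting the entries with $|i-j|>L$ to zero. An estimator is set to zero whenever a step below is undefined.

**Step 1: increments.** Let $m_*=1+m(2m+1)$ and $\tau=Tn^2/(4m_*)$. Cut $[0,Tn^2]$ into $2m_*$ intervals of length $2\tau$, and keep the second, the fourth, and so on. Label these windows $[t_a,t_a+2\tau]$ by $a=0$ and $a=(b,j)$, where $1\le b\le2m+1$ and $1\le j\le m$. Put
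$$\hat G_a(s)=\Big[\int_0^\tau se^{-sr}\,\frac1\tau\int_{t_a}^{t_a+\tau}(Y(t+r)-Y(t))(Y(t+r)-Y(t))^\top dt\,dr\Big]_L .$$

**Step 2: conservative extrapolation.** For symmetric matrices $H=(H_1,\dots,H_\ell)$, define
$$H(z)=\sum_lp_l(z)[H_l]_L,\qquad r_i=\sum_jH(0)_{ij},\qquad\mathcal Q_z(H)=H(z)-\operatorname{diag}(r_i\mathbf 1_{\{d_i>L\}}).$$
The pilot estimator is $\hat Q_0(z)=\mathcal Q_z(P)$, where $P_l=\hat G_0(s_l)^{-1}$.

**Step 3: bias reduction.** For $b=1,\dots,2m+1$, start from $U_l^{(0)}=P_l$ and iterate
$$U_l^{(j)}=P_l+\big(\operatorname{Id}-P_l\hat G_{(b,j)}(s_l)\big)U_l^{(j-1)},\qquad j=1,\dots,m.\tag{3.1}$$
Let $\hat Q_b(z)$ be $\mathcal Q_z$ applied to the symmetric parts of the $U_l^{(m)}$.

**Step 4: solving the coarse problem.** Given a matrix $R$ and vectors $f_1,f_2,u_0,v_0$, define for $b=1,\dots,m$
$$u_b=u_{b-1}+R(f_1-\hat Q_b(z)u_{b-1}),\qquad v_b=v_{b-1}+R(f_2-\hat Q_{m+b}(z)v_{b-1}),$$
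and put
$$\Psi(z)=f_1^\top v_m+f_2^\top u_m-u_m^\top\hat Q_{2m+1}(z)v_m.\tag{3.2}$$

*Responses.* Let $\Gamma$ be the polygonal path from $\ell e^{-3\pi\mathrm i/4}$ through $0$ to $\ell e^{3\pi\mathrm i/4}$. For $\zeta\in\Gamma$, take $z=\delta^2\zeta$, $R=\hat Q_0(z)^{-1}$ and $u_0=v_0=0$. Set
$$\hat\rho(\zeta)=\delta^2\Psi(z),\qquad\hat\eta(t)=\frac1{2\pi\mathrm i}\int_\Gamma e^{\zeta t}\hat\rho(\zeta)\,d\zeta .$$

*Eigenvalues.* Let $\hat\nu_1\ge\hat\nu_2\ge\dots$ be the eigenvalues of $\hat Q_0'(0)w=\nu\hat Q_0(0)w$, with $\hat Q_0(0)$-orthonormal eigenvectors $\hat w_j$. Take
$$f_1=f_2=0,\qquad u_0=v_0=\hat w_k,\qquad R=\sum_{j\ne k}(1-\hat\nu_j/\hat\nu_k)^{-1}\hat w_j\hat w_j^\top .$$
Let $\hat\lambda_k$ be $n^2$ times the smallest minimiser of $|\Psi(-\mu)|$ over the interval $J=\{\mu:|\mu\hat\nu_k-1|\le n^{-1/2}\}$.

These definitions use neither the ellipticity bounds nor the shape of $K$.

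### 3.2 Error bounds for an arbitrary medium

**3.1 Theorem.** *(i) For fixed $k$ and $\gamma>0$, uniformly on $\Theta_{k,\gamma}$,*
$$\hat\lambda_k-\lambda_k=\tilde O_{\mathbb P}\big(\delta\,\mathcal E_\delta(e_k)\big).$$
*For $k=1$ this holds uniformly on all of $\Theta$.*

*(ii) Let $r_\delta(\zeta)=\delta\prod_{j=1,2}\mathcal E_\delta\big((\zeta-\Delta_\vartheta)^{-1}F_j\big)^{1/2}$ and fix $t>0$. Uniformly on $\Theta$ and in $F_1,F_2$,*
$$\hat\rho(0)-\rho(0)=\tilde O_{\mathbb P}(r_\delta(0)),\qquad\hat\eta(t)-\eta(t)=\tilde O_{\mathbb P}\Big(\sup_{\zeta\in\Gamma}r_\delta(\zeta)\Big).$$

The next three subsections prove this theorem.

#### 3.2.1 Concentration analysis

Let $\mathbb P_\vartheta^*$ be the law under which the windows carry independent stationary solutions of the SPDE.

**3.2 Lemma.** *Every event $\mathcal A$ determined by the windows satisfies $\mathbb P_\vartheta(\mathcal A)\lesssim1/\log(1/\mathbb P_\vartheta^*(\mathcal A))$.*

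**3.3 Lemma.** *Let $s\in\{s_1,\dots,s_\ell\}$ and $\bar G(s)=\mathbb E^*\hat G_a(s)$. Then $\|\bar G(s)-G(s)\|$ is negligible, and for every matrix $\mathsf W$,*
$$\mathbb E^*|\langle\mathsf W,\hat G_a(s)-\bar G(s)\rangle_{HS}|^2\preceq n^{-2}\|\mathsf W\|_{HS}^2,\qquad\mathbb E^*\|\hat G_a(s)-\bar G(s)\|^2\preceq n^{-2}.$$

*Proofs.* See Appendix B. ∎

By Lemma 3.2 it suffices to prove $\tilde O_{\mathbb P}$-statements under $\mathbb P^*_\vartheta$. For a large constant $C$, let
$$\Omega_a=\Big\{\max_l\|\hat G_a(s_l)-G(s_l)\|\le n^{-1}\log^Cn\Big\},\qquad\Omega=\bigcap_a\Omega_a .$$
Lemma 3.3 gives $\mathbb P_\vartheta^*(\Omega)\to1$ uniformly on $\Theta$.

Next we introduce a discrete gradient $D$. Its coordinates are indexed by the pairs $(i,j)$ with $|i-j|\le L$, together with the points of $I$:
$$(Du)_{(i,j)}=u_i-u_j\ \ (i\ne j),\qquad(Du)_{(i,i)}=u_i\mathbf 1_{\{d_i\le L\}},\qquad(Du)_i=u_i/n .$$
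For two such indices, write $\sigma\sim\sigma'$ if they are equal, or if both lie in $I$ at distance at most $L$.

**3.4 Lemma.** *(i) $\|DB^*v\|_{\ell^p}\preceq N_p(v)$ for $v\in H_0^1(\Lambda_n)$ and $p\in\{2,4\}$. In particular, $\|Du\|\preceq\|u\|_E$.*

*(ii) For $|z|\le2\ell n^{-2}$, the norm of $\mathcal Q_z((Q(s_l))_l)-Q(z)$ is negligible.*

*(iii) For such $z$, we have $\mathcal Q_z(H)=D^\top\Xi_z(H)D$. Here $\Xi_z(H)$ is symmetric, linear in $H$ and supported on $\{\sigma\sim\sigma'\}$. The bound $\|\Xi_z(H)\|\preceq\max_l\|H_l\|$ holds for both the operator norm and the Hilbert–Schmidt norm.*

*Proof.* See Appendix A. ∎

**3.5 Proposition.** *Let $|z|\le2\ell n^{-2}$. On $\Omega_0$ for $b=0$, and on $\Omega$ for all $b$,*
$$\|\hat Q_b(z)-Q(z)\|_E\preceq n^{-1}.\tag{3.3}$$
*Conditionally on window $0$, and on $\Omega_0$, we have for $b\ge1$*
$$\hat Q_b(z)=Q(z)+D^\top\Xi_bD+\mathsf B,\qquad\|\mathsf B\|_E\preceq n^{-m}.$$
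*Here $\mathsf B$ is deterministic, and the $\Xi_b$ are independent, centred and symmetric, with*
$$\mathbb E^*|x^\top\Xi_by|^2\preceq n^{-2}\sum_{\sigma\sim\sigma'}|x_\sigma|^2|y_{\sigma'}|^2\quad\text{for all }x,y.\tag{3.4}$$

*Proof.* See Appendix B. ∎

#### 3.2.2 Consistency of the pilot estimator

The pilot already recovers the entire solution operator. Let $\mathcal Iu=\sum_iu_i\mathbf 1_{C_i}/\int K$ on $\Lambda_n$.

**3.6 Proposition.** *On $\Omega_0$,*
$$\|\mathcal I\hat Q_0(0)^{-1}\mathcal I^*-A^{-1}\|\preceq n,\qquad\max_{j\le n^d}|\hat\nu_j-1/\mu_j|\preceq n.$$
*Undoing the rescaling, we obtain an estimator of $(-\Delta_\vartheta)^{-1}$ with error $\tilde O_{\mathbb P}(\delta)$ in operator norm on $L^2(\Lambda)$, uniformly on $\Theta$.*

*Proof.* Poincaré's inequality on cells gives $\|v-\mathcal IB^*v\|\lesssim\|\nabla v\|$, so $\|(\operatorname{Id}-\mathcal IB^*)A^{-1}\|\lesssim n$. Hence
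$$A^{-1}-\mathcal IG(0)\mathcal I^*=(\operatorname{Id}-\mathcal IB^*)A^{-1}+\mathcal IB^*A^{-1}(\operatorname{Id}-B\mathcal I^*)$$
has norm $O(n)$. By (3.3), $\|\hat Q_0(0)^{-1}-G(0)\|\preceq n^{-1}\|G(0)\|\lesssim n$. This proves the first bound.

The decomposition $H_0^1=\operatorname{ran}\Phi_0\oplus(H_0^1\cap\ker B^*)$ is $\mathfrak a$-orthogonal, and $\|v\|\lesssim\|\nabla v\|$ on the second summand. Therefore $\|A^{-1}-\Phi_0Q(0)^{-1}\Phi_0^*\|\lesssim1$. The eigenvalues $\nu_j$ of $Q(0)^{-1}M$ thus satisfy $|\nu_j-1/\mu_j|\lesssim1$. By (3.3) and Cauchy's estimate, $\|\hat Q_0'(0)-M\|_E\preceq n$. The min-max principle, (2.3) and (3.3) now give $|\hat\nu_j-\nu_j|\preceq n$. ∎

#### 3.2.3 Derivation of the error bounds

The next result improves the rate $\delta$ to the benchmark of Section 2.3. Only the true solutions are measured in $\ell^4$. All intermediate operators are controlled in $\ell^2$, so no regularity theory is needed.

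**3.7 Proposition.** *Let $|z|\le\ell n^{-2}$ and $Q=Q(z)$. Let $R,u_0,v_0,u,v$ depend only on window $0$ and on $\vartheta$. Assume on $\Omega_0$ that:*

- *$Qu=f_1$ and $Qv=f_2$;*
- *$u-u_0$ and $v-v_0$ lie in $\operatorname{ran}R$, with $\|u_0\|_E\lesssim\|u\|_E$ and $\|v_0\|_E\lesssim\|v\|_E$;*
- *$\|Rf\|_E\preceq\|f\|_{E'}$ for all $f$, and $\|(\operatorname{Id}-RQ)w\|_E\preceq n^{-1}\|w\|_E$ for $w\in\operatorname{ran}R$.*

*Then, conditionally on window $0$,*
$$\mathbb E^*\big[|\Psi(z)-f_1^\top v|^2\mathbf 1_\Omega\big]^{1/2}\preceq n^{-1}\|Du\|_{\ell^4}\|Dv\|_{\ell^4}+n^{-m}\|u\|_E\|v\|_E .$$

*Proof.* By (3.2) and the symmetry of $Q$,
$$\Psi(z)-f_1^\top v=-u_m^\top(\hat Q_{2m+1}-Q)v_m-(u_m-u)^\top Q(v_m-v).\tag{3.5}$$
The errors obey $u_b-u=(\operatorname{Id}-R\hat Q_b)(u_{b-1}-u)-R(\hat Q_b-Q)u$. With products ordered by decreasing index, it follows that
$$u_m-u=\prod_{b\le m}(\operatorname{Id}-R\hat Q_b)(u_0-u)-\sum_{b\le m}\ \prod_{b<b'\le m}(\operatorname{Id}-R\hat Q_{b'})\,R(\hat Q_b-Q)u .$$
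Each factor $\operatorname{Id}-R\hat Q_b$ preserves $\operatorname{ran}R$. On $\Omega$, its norm on that space is $\preceq n^{-1}$. So the first term has energy norm $\preceq n^{-m}\|u\|_E$. The same applies to $v_m-v$.

Insert both expansions into (3.5), discard their first terms, and discard the bias $\mathsf B$ from every $\hat Q_b$. On $\Omega$, all factors are $\preceq1$ in the energy norms. Thus (3.5) changes by $\preceq n^{-m}\|u\|_E\|v\|_E$.

What remains is a sum of boundedly many terms
$$\pm(Du)^\top\Xi_{b_1}\mathsf T_1\Xi_{b_2}\cdots\mathsf T_{r-1}\Xi_{b_r}Dv,\qquad r\ge1,\tag{3.6}$$
with distinct $b_1,\dots,b_r$. Put $\mathsf V_j=(\operatorname{Id}-RQ)^jRD^\top$. Each $\mathsf T$ has the form $D\mathsf V_j$, $(D\mathsf V_j)^\top$ or $\mathsf V_j^\top Q\mathsf V_{j'}$ with $j,j'\le m$. It is deterministic given window $0$, and $\|\mathsf T\|\preceq1$ by Lemma 3.4(i) and (2.3).

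Write $|x|^2$ and $|\mathsf T|^2$ for entrywise squared moduli, and let $\mathsf S$ be the zero-one matrix of the relation $\sim$. The row and column sums of $|\mathsf T|^2$ are at most $\|\mathsf T\|^2$. Schur's test therefore shows that $|\mathsf T|^2$ and $\mathsf S$ have operator norms $\preceq1$. Apply (3.4) successively to the independent factors of (3.6). Its second moment is
$$\preceq n^{-2r}\,(|Du|^2)^\top\mathsf S\,|\mathsf T_1|^2\,\mathsf S\cdots|\mathsf T_{r-1}|^2\,\mathsf S\,|Dv|^2\preceq n^{-2r}\|Du\|_{\ell^4}^2\|Dv\|_{\ell^4}^2.\qquad∎$$

*Proof of Theorem 3.1.* We start with (ii). For $z=\delta^2\zeta$ with $\zeta\in\Gamma$, positivity of $M$ gives $|u^*(Q(0)+zM)u|\ge2^{-1/2}\|u\|_E^2$. By (2.3) and (3.3), the matrix $R=\hat Q_0(z)^{-1}$ satisfies the assumptions of Proposition 3.7.

Put $w_j=(\zeta-\Delta_\vartheta)^{-1}F_j$. The true coarse solutions are $u=n^2B^*\tilde w_1$ and $v=n^2B^*\tilde w_2$. Lemma 3.4(i) and Hölder's inequality give
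$$\|Du\|_{\ell^4}\preceq n\,\mathcal E_\delta(w_1)^{1/2},\qquad\|u\|_E\lesssim n^{1+d/4}\mathcal E_\delta(w_1)^{1/2},$$
and likewise for $v$. Since $m\ge1+d/2$, we obtain
$$\mathbb E^*[|\hat\rho(\zeta)-\rho(\zeta)|^2\mathbf 1_\Omega]^{1/2}\preceq r_\delta(\zeta).$$
Markov's inequality proves the claim for $\rho(0)$.

The number $\eta(t)$ is the contour integral of $e^{\zeta t}\rho(\zeta)/(2\pi\mathrm i)$ over the two infinite rays extending $\Gamma$. Truncation to $\Gamma$ costs $O(e^{-c\ell}\|F_1\|\|F_2\|)$. At $\zeta=0$ we have $\|F_j\|^2=\int\vartheta\nabla w_j\cdot\nabla F_j\lesssim\delta^{-1}\|\nabla w_j\|\|F_j\|$. By (2.4), this gives $r_\delta(0)\gtrsim\delta^{3+d/2}\|F_1\|\|F_2\|$, which dominates the truncation error. Minkowski's inequality along $\Gamma$ completes the proof of (ii).

For (i), put $\hat M=\hat Q_0'(0)$ and $H=\hat Q_0(0)-\hat\nu_k^{-1}\hat M$. Then $H\hat w_k=0$, and $RH$ is the projection onto $\operatorname{ran}R$ along $\hat w_k$. On $\Omega_0$, Proposition 3.6 and the spectral gap give
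$$|\hat\nu_k^{-1}-\mu_k|\preceq n^{-3},\qquad\min_{j\ne k}|1-\hat\nu_j/\hat\nu_k|\gtrsim1 .$$
Hence $\mu_k\in J$ and $\|Rf\|_E\lesssim\|f\|_{E'}$. By (2.3) and (3.3), also $\|Q(-\mu_k)-H\|_E\preceq n^{-1}$.

Let $u_*=B^*\tilde e_k$ and write $u_*=c_*\hat w_k+RHu_*$. Since $Q(-\mu_k)u_*=0$, we have $\|RHu_*\|_E\preceq n^{-1}\|u_*\|_E$. Moreover, $1=\|\Phi_{-\mu_k}u_*\|\lesssim\|u_*\|\lesssim n\|u_*\|_E$. Thus $|c_*|\asymp\|u_*\|_E\gtrsim1/n$.

Proposition 3.7 now applies at $z=-\mu_k$ with $u=v=u_*/c_*$. Here $\|u\|_E\asymp1$ and $\|Du\|_{\ell^4}^2\preceq n^2N_4(\tilde e_k)^2=\mathcal E_\delta(e_k)$. Using (2.4) to absorb the term $n^{-m}$, we find
$$\Psi(-\mu_k)=\tilde O_{\mathbb P}(\delta\,\mathcal E_\delta(e_k)).\tag{3.7}$$

It remains to bound the slope of $\Psi$. On $\Omega$ and for $\mu\in J$, (2.3), (3.3) and Cauchy's estimate give
$$\|\hat Q_b(-\mu)-H\|_E\preceq n^{-1/2},\qquad\|\hat Q_b'(-\mu)-\hat M\|_E\preceq n .$$
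Since $H\hat w_k=0$, induction over $b$ yields $\|u_b-\hat w_k\|_E\preceq n^{-1/2}$ and $\|\partial_\mu u_b\|_E\preceq n^2$. Consequently $\|\hat Q_{2m+1}(-\mu)u_m\|_{E'}\preceq n^{-1/2}$. The same bounds hold for $v_b$. Differentiating (3.2) gives
$$\big|\partial_\mu[\Psi(-\mu)]-\hat w_k^\top\hat M\hat w_k\big|\preceq n^{3/2},\qquad\text{where }\hat w_k^\top\hat M\hat w_k=\hat\nu_k\asymp n^2 .$$
Therefore
$$|\hat\lambda_k-\lambda_k|\lesssim|\Psi(-\delta^2\hat\lambda_k)-\Psi(-\mu_k)|\le2|\Psi(-\mu_k)|,$$
and (3.7) proves (i). ∎

### 3.3 Optimality and the phase transition in the contrast

The first result of this section shows that $\mathcal E_\delta$ describes the difficulty of each individual medium.

**3.8 Theorem.** *There is $c>0$ with the following property. Suppose that $\vartheta_0$ and $\vartheta_0-\delta\operatorname{Id}$ belong to $\Theta$, and let $e_1$ be the principal eigenfunction for $\vartheta_0$. Then there is $\vartheta_1=\vartheta_0-h\operatorname{Id}$, with $h$ constant on cells and $0\le h\le\delta$, such that*
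$$\inf_{\tilde\lambda}\ \max_{\vartheta\in\{\vartheta_0,\vartheta_1\}}\mathbb P_\vartheta\big(|\tilde\lambda-\lambda_1(\vartheta)|\ge c\,\delta\,\mathcal E_\delta(e_1)\big)\ge\tfrac14 ,$$
*where the infimum is over all estimators. The same holds for $\rho(0)$ when $F_1=F_2=F$, with $(-\Delta_{\vartheta_0})^{-1}F$ in place of $e_1$.*

For $\Theta'\subset\Theta$, define the minimax exponent $\beta(\Theta')$ as the supremum of those $\beta$ for which some estimators satisfy $\sup_{\vartheta\in\Theta'}\mathbb P_\vartheta(|\tilde\lambda-\lambda_1|>\delta^\beta)\to0$.

**3.9 Theorem.** *(i) Suppose that $d=1$, or that $d=2$ and $\kappa<4$, or that $d\ge3$ and $\kappa<\kappa_d$, where $\kappa_d>1$ depends only on $d$. Then, uniformly on $\Theta$,*
$$\hat\lambda_1-\lambda_1=\tilde O_{\mathbb P}(\delta^{1+d/2}).$$
*No estimator has error $o_{\mathbb P}(\delta^{1+d/2})$ uniformly on $\Theta$.*

*(ii) If $d=2$, then for every $\kappa>1$,*
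$$\beta(\Theta)=1+\min\{1,2/\sqrt\kappa\}.$$

*(iii) If $d\ge3$, then $d/2<\beta(\Theta)\le d/2+\min\{1,2/\sqrt\kappa\}$.*

*(iv) If $d=2$ and $\Theta'$ consists of the scalar diffusivities in $\Theta$, then $\beta(\Theta')=2$ for $\kappa\le4$, and $\beta(\Theta')<2$ for $\kappa>3+2\sqrt2$.*

*All upper bounds on the error are attained by $\hat\lambda_1$. They also hold for $\hat\lambda_k$ on $\Theta_{k,\gamma}$, and for $\hat\rho(0)$ and $\hat\eta(t)$ when $\|F_1\|_\infty,\|F_2\|_\infty\le1$.*

The proofs use one information bound and two deterministic lemmas.

**3.10 Proposition.** *For all $\vartheta_0,\vartheta_1\in\Theta$,*
$$\|\mathbb P_{\vartheta_0}-\mathbb P_{\vartheta_1}\|_{TV}\le\frac14+\frac C\delta\Big(\sum_i\|\vartheta_1-\vartheta_0\|_{L^\infty(C_i)}^2\Big)^{1/2}.$$

**3.11 Lemma.** *Let $w\in H_0^1(\Lambda)$ satisfy $\|\Delta_\vartheta w\|_\infty\le1$.*

*(i) In the cases of Theorem 3.9(i), $\mathcal E_\delta(w)\lesssim\delta^{d/2}$.*

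*(ii) If $d=2$ and $\kappa\ge4$, then $\mathcal E_\delta(w)\le C_\varepsilon\delta^{2/\sqrt\kappa-\varepsilon}$ for every $\varepsilon>0$.*

*(iii) If $d\ge3$, then $\mathcal E_\delta(w)\lesssim\delta^{d/2-1+\alpha_0}$ for some $\alpha_0=\alpha_0(d,\kappa)>0$.*

**3.12 Lemma.** *Let $d\ge2$ and $1<\kappa'<\kappa$. There is $\vartheta_0$, independent of $\delta$ and with eigenvalues in $[\overline\vartheta/\kappa',\overline\vartheta]$, such that*
$$\mathcal E_\delta(e_1)\gtrsim\delta^{d/2-1+2\alpha},\qquad\alpha=1/\sqrt{\kappa'}.$$
*For $d=2$ there is also a scalar such $\vartheta_0$, with $\alpha=\frac4\pi\arctan(1/\sqrt{\kappa'})$.*

*Proofs.* See Appendix C. ∎

*Proof of Theorem 3.8.* On $C_i$, set $h=c_1\delta\,\mathcal E_\delta(e_1)^{-1}\int_{C_i}|\nabla e_1|^2$. These values have $\ell^2$-norm $c_1\delta$. For small $c_1\le1$, Proposition 3.10 bounds the total variation distance by $1/2$. Inserting $e_1$ into the Rayleigh quotient for $\vartheta_1$ gives
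$$\lambda_1(\vartheta_1)\le\lambda_1(\vartheta_0)-\int h|\nabla e_1|^2=\lambda_1(\vartheta_0)-c_1\delta\,\mathcal E_\delta(e_1).$$
Le Cam's two-point argument proves the claim with $c=c_1/2$. For the steady response, argue in the same way with $\rho(0)=\max_v\{2\langle F,v\rangle-\int\vartheta\nabla v\cdot\nabla v\}$. ∎

*Proof of Theorem 3.9.* By (2.2), $\|\Delta_\vartheta e_k\|_\infty\lesssim1$. Also by (2.2), $(-\Delta_\vartheta)^{-1}$ is bounded on $L^\infty$, and its $d$-th power is bounded from $L^2$ to $L^\infty$. Let $\zeta\in\Gamma$, $\|F\|_\infty\le1$ and $w=(\zeta-\Delta_\vartheta)^{-1}F$, so that $\|w\|\lesssim1$. Iterating the identity $w=(-\Delta_\vartheta)^{-1}(F-\zeta w)$ a total of $d$ times gives $\|w\|_\infty\preceq1$. Hence $\|\Delta_\vartheta w\|_\infty\preceq1$. All upper bounds now follow from Theorem 3.1 and Lemma 3.11.

Theorem 3.8 with $\vartheta_0=\overline\vartheta\operatorname{Id}$, together with (2.4), gives the lower bound $c\delta^{1+d/2}$. With $\vartheta_0$ from Lemma 3.12, it gives $c\delta^{d/2+2\alpha}$. Letting $\kappa'\uparrow\kappa$ proves (ii) and (iii). For (iv), note that $\vartheta_1$ is scalar whenever $\vartheta_0$ is. Finally, $\frac8\pi\arctan(\kappa^{-1/2})<1$ holds exactly when $\kappa>\cot^2(\pi/8)=3+2\sqrt2$. ∎

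## 4 Discussion

**The cost of an unknown microstructure.** The two hypotheses in Theorem 3.8 share their entire fine structure and differ by one number per cell. Theorem 3.1 matches this bound, up to logarithms, with no knowledge of the fine structure. The slower rate at high contrast arises because the medium can concentrate much of the energy in a few cells, and each cell is measured only to accuracy $\delta$.

**Relation to earlier techniques.** The matrix $Q(z)$ does for all cells what the nuisance parameter of [22] does for one. Its construction and the second half of Proposition 3.6 follow ideas from numerical homogenisation [17, 18, 20]. Extrapolation in a mass parameter is used to approximate homogenised coefficients in [10]. Steps 3 and 4 are a form of higher-order bias reduction by sample splitting, as studied in [14]. Fourth moments of gradients also govern variances in stochastic homogenisation, where Naddaf and Spencer controlled them by Meyers' estimate at small contrast; see the account in [11]. Information bounds for SPDEs appear in [2, 21]. Proposition 3.10 differs from these in that it requires neither a common domain for the two generators nor that the kernels belong to their domains.

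**Perspectives.** Several questions are left open.

- We have not optimised the logarithmic factors, and do not know whether some are necessary. The tuning parameters were chosen to simplify the proofs.
- For $d\ge3$ and large contrast, the exponent is only bracketed, in an interval of length at most $2/\sqrt\kappa$.
- For scalar planar media, the threshold is only located in $[4,3+2\sqrt2]$.
- The lower bounds concern $\lambda_1$ and the steady response. We do not prove lower bounds for the other targets.

## A Analytical results

*Proof of Proposition 2.1.* Let $V_0=H_0^1(\Lambda_n)\cap\ker B^*$. If $v_{C_i}$ is the mean of $v$ on $C_i$, then
$$\Big|\langle v,K_i\rangle-v_{C_i}\int K\Big|\le\|v-v_{C_i}\|_{L^2(C_i)}\lesssim\|\nabla v\|_{L^2(C_i)}.$$
Since $\int K\ne0$, it follows that
$$\|v\|_{L^2(C_i)}\lesssim\|\nabla v\|_{L^2(C_i)},\qquad v\in V_0.\tag{A.1}$$

(i) Write $\Phi_z\mathbf 1_j=K_j+w$ with $w\in V_0$. The defining condition becomes
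$$\mathfrak a(w,\bar\varphi)+z\int w\bar\varphi=-\mathfrak a(K_j,\bar\varphi)\qquad\text{for all }\varphi\in V_0 .$$
For small $c_0$, the left side is uniformly coercive by (A.1). The Lax–Milgram lemma gives existence, uniqueness and holomorphy.

For the decay we use an Agmon weight $\psi=e^{\varepsilon|x-x_j|}$ with $\varepsilon\le1$. Test with $\varphi=\psi^2w-BB^*(\psi^2w)\in V_0$. Since $\langle\psi^2w,K_i\rangle=\langle(\psi^2-\psi(x_i)^2)w,K_i\rangle$, inequality (A.1) gives
$$\|\nabla\varphi-\psi^2\nabla w\|_{L^2(C_i)}\lesssim\varepsilon\,\psi(x_i)^2\|\nabla w\|_{L^2(C_i)}.$$
Moreover, $\int w\bar\varphi=\|\psi w\|^2\lesssim\|\psi\nabla w\|^2$. This number is real, so taking real parts removes $\operatorname{Im}z$:
$$(\underline\vartheta-C\varepsilon-Cc_0)\|\psi\nabla w\|^2\lesssim\|\nabla\varphi\|_{L^2(C_j)}\lesssim\|\psi\nabla w\|.$$
Fixing $\varepsilon$ and $c_0$ small proves the bound on $\Phi_z$. The bound on $Q$ follows from $(Q(z)-z\operatorname{Id})_{ij}=\mathfrak a(\Phi_z\mathbf 1_j,K_i)$.

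(ii) We have $Q(z)_{ij}=\mathfrak a(\Phi_z\mathbf 1_j,\Phi_z\mathbf 1_i)+z\int\Phi_z\mathbf 1_j\,\Phi_z\mathbf 1_i$, which is symmetric. Since $\partial_z\Phi_z$ maps into $V_0$, differentiation gives the formula for $M$. Applying $B^*(A+z)^{-1}$ to the definition of $Q$ gives $G(z)Q(z)=\operatorname{Id}$. The claims about $\tilde e_k$ follow from uniqueness in (i).

(iii) Let $\mathbf 1$ be the vector of ones. Put $v_0=\min\{1,\operatorname{dist}(\cdot,\partial\Lambda_n)\}/\int K$ and $v=v_0+B(\mathbf 1-B^*v_0)$. Then $v\in H_0^1$ and $B^*v=\mathbf 1$, so $\sum_jQ(0)_{ij}=\mathfrak a(\Phi_0\mathbf 1_i,v)$. The gradient of $v$ is bounded, and vanishes on cells that do not touch the boundary. Now apply (i).

(iv) Test the equation for $v=(A+s)^{-1}K_j$ with $\psi^2v$, where $\varepsilon=c\sqrt s$. This gives
$$\underline\vartheta\|\psi\nabla v\|^2-2\varepsilon\overline\vartheta\|\psi\nabla v\|\|\psi v\|+s\|\psi v\|^2\lesssim\|\psi v\|.$$
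For small $c$ we obtain $\|\psi v\|\lesssim1/s$, as required. ∎

*Proof of Lemma 3.4.* (i) Let $u=B^*v$. If $C_i$ and $C_j$ share a face, then $|u_i-u_j|\lesssim\|\nabla v\|_{L^2(C_i\cup C_j)}$, because $K_i-K_j$ has integral zero. If $d_i=0$, the boundary condition gives $|u_i|\lesssim\|\nabla v\|_{L^2(C_i)}$. Telescoping along lattice paths of length $O(L)$ bounds the coordinates indexed by pairs. Telescoping along coordinate lines and using Hölder's inequality gives $\|u\|_{\ell^p}\lesssim nN_p(v)$. For the last claim, take $v=\Phi_0u$.

(ii) We use three classical facts [24].

- The Lebesgue constant of the Chebyshev nodes is $O(\log\ell)$.
- A polynomial of degree less than $\ell$ that is bounded by $1$ on $[0,1]$ is $O(1)$ on $|z|\le\ell^{-2}$.
- A bounded holomorphic function on a fixed neighbourhood of $[0,1]$ is approximated by such polynomials within $O(e^{-c\ell})$ on a smaller neighbourhood.

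The first two give $|p_l(z)|+|p_l'(z)|\preceq1$ for $|z|\le2\ell n^{-2}$. The third then shows that $\sum_lp_l(z)Q(s_l)-Q(z)$ is negligible. Banding and the diagonal correction cause negligible changes, by Proposition 2.1(i) and (iii).

(iii) By symmetry of $H(0)$,
$$u^\top\mathcal Q_z(H)v=-\frac12\sum_{i\ne j}H(0)_{ij}(u_i-u_j)(v_i-v_j)+\sum_{d_i\le L}r_iu_iv_i+\frac{u^\top}n\,n^2\big(H(z)-H(0)\big)\,\frac vn .$$
This defines $\Xi_z(H)$. It is diagonal on the pairs, and its block on $I$ is $n^2(H(z)-H(0))$. The norm bounds follow from the bandwidth $L\preceq1$ and from $|p_l(0)|+n^2|p_l(z)-p_l(0)|\preceq1$. ∎

## B Proofs for the concentration analysis

*Proof of Lemma 3.2.* We compare the laws of the full solution on the windows. Its coordinates in the eigenbasis are independent Ornstein–Uhlenbeck processes. Put $q_k=e^{-4\mu_k\tau}=e^{-\lambda_kT/m_*}$.

Suppose mode $k$ equals $x$ at the start of the gap preceding a window. At the start of the window its law is then $N(\sqrt{q_k}\,x,(1-q_k)/(2\mu_k))$. The Kullback–Leibler divergence from the stationary law is
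$$\tfrac12\big(-q_k-\log(1-q_k)+2\mu_kq_kx^2\big).$$
Since $\mathbb Ex^2\le1/(2\mu_k)$, its mean is at most $-\frac12\log(1-q_k)$. Within a window, both laws have the same transitions. By the chain rule, the total divergence satisfies
$$\mathrm{KL}\le-\frac{m_*}2\sum_k\log(1-q_k)\lesssim1 .$$
The claim follows from the entropy inequality $\mathbb P(\mathcal A)\log(1/\mathbb P^*(\mathcal A))\le\mathrm{KL}+\log2$. ∎

*Proof of Lemma 3.3.* Under stationarity, $Z(t)=Y(t+r)-Y(t)$ has autocovariance
$$c_r(t)=B^*(2A)^{-1}\big(2e^{-|t|A}-e^{-|t+r|A}-e^{-|t-r|A}\big)B .$$
In particular, $c_r(0)=B^*A^{-1}(\operatorname{Id}-e^{-rA})B$ has norm at most $r$, and
$$\int_0^\infty se^{-sr}c_r(0)\,dr=G(s).$$
Truncation at $r=\tau$ is negligible because $s\tau\gtrsim n^2/\ell^2$. Banding is negligible by Proposition 2.1(iv), because $\sqrt s\,L\ge\ell/2$.

We always have $\|c_r(t)\|\le\|c_r(0)\|\le r$. For $|t|\ge2r$, spectral calculus gives
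$$\|c_r(t)\|\le\sup_{\mu>0}\frac{e^{-(|t|-r)\mu}(1-e^{-r\mu})^2}{2\mu}\le\frac{r^2}{|t|}.$$
Hence $\int_{\mathbb R}\|c_r(t)\|^2dt\le5r^3$. For real $\mathsf W$, Wick's formula yields
$$\operatorname{Var}\Big(\frac1\tau\int_0^\tau Z(t)^\top\mathsf WZ(t)\,dt\Big)\le\frac{10r^3}\tau\|\mathsf W\|_{HS}^2 .$$
Apply this to $[\mathsf W]_L$ and use Minkowski's inequality in $r$. The resulting variance is $O(s^{-3}\tau^{-1}\|\mathsf W\|_{HS}^2)$, which is the first bound. A complex $\mathsf W$ is split into its real and imaginary parts.

The centred entries belong to the second Wiener chaos. By hypercontractivity, their $L^q$-norms are at most $q$ times their $L^2$-norms. Taking $q=\lceil\log n\rceil$ shows that the largest entry has $L^2$-norm $\preceq n^{-1}$. The operator norm is at most $(2L+1)^d$ times that entry, which gives the second bound. ∎

*Proof of Proposition 3.5.* Fix $b$ and $l$, and omit them from the notation. Since $\|Q(s)\|\lesssim1$, the matrix $\bar G$ is invertible and $\bar G^{-1}-Q(s)$ is negligible. On $\Omega_0$,
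$$\|P-\bar G^{-1}\|+\|\operatorname{Id}-P\bar G\|\preceq n^{-1}.$$
On $\Omega$, we also have $\|\operatorname{Id}-P\hat G_j\|\preceq n^{-1}$, so (3.1) gives $\|U^{(j)}-Q(s)\|\preceq n^{-1}$. Lemma 3.4 now proves (3.3).

Condition on window $0$. By independence of the windows,
$$\mathbb E^*U^{(m)}-\bar G^{-1}=(\operatorname{Id}-P\bar G)^m(P-\bar G^{-1}).$$
With Lemma 3.4, this gives the bound on $\mathsf B=\mathbb E^*\hat Q_b(z)-Q(z)$.

Independence and Lemma 3.3 also give $\mathbb E^*\|U^{(j)}\|^2\lesssim1$. The centred matrices $\mathring U^{(j)}=U^{(j)}-\mathbb E^*U^{(j)}$ satisfy
$$\mathring U^{(j)}=(\operatorname{Id}-P\bar G)\mathring U^{(j-1)}-P(\hat G_j-\bar G)U^{(j-1)}.$$
Apply Lemma 3.3 conditionally on $U^{(j-1)}$, with test matrix $P^\top\mathsf W(U^{(j-1)})^\top$. Induction on $j$ yields
$$\mathbb E^*|\langle\mathsf W,\mathring U^{(m)}\rangle_{HS}|^2\preceq n^{-2}\|\mathsf W\|_{HS}^2 .$$
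Let $\Xi_b$ be $\Xi_z$ applied to the symmetric parts of the $\mathring U_l^{(m)}$. By the Hilbert–Schmidt bound in Lemma 3.4(iii), duality, and Minkowski's inequality over $l$, the same estimate holds for $\Xi_b$. Testing against $xy^\top$ restricted to $\{\sigma\sim\sigma'\}$ gives (3.4). ∎

## C Remaining proofs for Section 3.3

*Proof of Proposition 3.10.* Orthonormalise $K$ and $\Delta K$, and enlarge $B$ to contain both kernels in every cell. Proposition 2.1(i) holds for this $B$ with the same proof. Put $h=\vartheta_1-\vartheta_0$ and $|h|^2=\sum_i\|h\|_{L^\infty(C_i)}^2$.

*Reduction to a bridge.* For $T'>T$, condition every mode of $X$ to vanish at time $T'$. Given its value at $T$, the law of a mode on $[0,T]$ is unchanged. Its variance at $T$ is multiplied by $1-\varrho_k^2$, where $\varrho_k\le e^{-\lambda_k(T'-T)}$ is the correlation between the times $T$ and $T'$. The divergence between the two laws on $[0,T]$ is therefore at most $-\frac12\sum_k\log(1-\varrho_k^2)$. By Pinsker's inequality, we can fix $T'$ so that their total variation distance is at most $1/8$, uniformly on $\Theta$.

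It remains to compare the two observed bridges on all of $[0,T']$. After rescaling, the covariance of a bridge is $(-\partial_t^2+A^2)^{-1}$, with Dirichlet conditions on $[0,T'n^2]$. The sine coefficients of the observations are thus independent, with laws
$$N(0,\Sigma(\omega_j)),\qquad\Sigma(\omega)=B^*(A^2+\omega^2)^{-1}B,\qquad\omega_j=\frac{\pi j}{T'n^2},\quad j\ge1 .$$
Let a dot denote differentiation along the segment from $\vartheta_0$ to $\vartheta_1$. The Fisher information of one coefficient is $\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2$. The squared Hellinger distance is subadditive over products, and is bounded by the integrated Fisher information. So it suffices to show, at each point of the segment, that
$$\sum_{j\ge1}\|(\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2})(\omega_j)\|_{HS}^2\lesssim n^2|h|^2.\tag{C.1}$$

*Bounding the information.* Put $Z=(A+\mathrm i\omega)^{-1}B$, so that $\Sigma=Z^*Z$. Then $\dot Z=-(A+\mathrm i\omega)^{-1}\dot AZ$, where $\dot A=-\nabla\cdot h(\delta\,\cdot)\nabla$ acts from $H_0^1$ to $H^{-1}$. The map $\mathcal U=Z\Sigma^{-1/2}$ is an isometry. By uniqueness in Proposition 2.1(i), $\mathcal U=\Phi_{\mathrm i\omega}B^*\mathcal U$. Since $\|B^*\mathcal U\|\le1$, we obtain
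$$\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}\le2\|\mathcal U^*(A+\mathrm i\omega)^{-1}A^{1/2}H_{\mathrm i\omega}\|_{HS},\qquad H_z=A^{-1/2}\dot A\Phi_z .$$
The decay of $\Phi_z$ gives
$$\|H_z\|_{HS}^2\lesssim\sum_j\|h(\delta\,\cdot)\nabla\Phi_z\mathbf 1_j\|^2\lesssim|h|^2$$
on the whole half-plane. By Cauchy's estimate, $\|H_{\mathrm i\omega}-H_0\|_{HS}\lesssim\omega|h|$. The decay also gives $\|A^{1/2}\mathcal U\|\lesssim1$.

For $\omega_j\ge1$, the summand in (C.1) is therefore $O(\omega_j^{-2}|h|^2)$. These terms sum to $O(n^2|h|^2)$.

For $\omega_j<1$, we use $\|(A+\mathrm i\omega)^{-1}A^{1/2}\|^2\le1/(2\omega)$. The summand is at most a constant times
$$\|(A+\mathrm i\omega_j)^{-1}A^{1/2}H_0\|_{HS}^2+\omega_j|h|^2 .$$
There are $O(n^2)$ such frequencies, and $\sum_j\mu/(\mu^2+\omega_j^2)\le T'n^2/2$ for every $\mu>0$. This proves (C.1). ∎

*Proof of Lemma 3.11.* We may assume that $w$ is real. It is bounded in $H^1\cap L^\infty$. For $2\le p\le4$, Hölder's inequality on cells and the inclusion $\ell^p\subset\ell^4$ give
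$$\mathcal E_\delta(w)\le\delta^{d(1-2/p)}\|\nabla w\|_{L^p}^2.\tag{C.2}$$
If $d=1$, then $\vartheta w'$ is bounded and we take $p=4$.

For $d\ge2$, extend $w$ by odd reflection across the faces of $\Lambda$, and reflect $\vartheta$ accordingly. The extension solves an equation on $\mathbb R^d$ with the same ellipticity bounds and a bounded right side. Interior estimates therefore apply up to $\partial\Lambda$.

Meyers' theorem [19] gives $\|\nabla w\|_{L^4}\lesssim1$ when $\kappa$ is close enough to $1$, which proves (i) for $d\ge3$. The De Giorgi–Nash estimate [9, Theorem 8.24] and Caccioppoli's inequality give $\int_{C_i}|\nabla w|^2\lesssim\delta^{d-2+2\alpha_0}$. Since $\mathcal E_\delta(w)^2\le\|\nabla w\|^2\max_i\int_{C_i}|\nabla w|^2$, this proves (iii).

Now let $d=2$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We use the following theorem of Astala, Iwaniec and Saksman [4]. *If $\mathcal S$ is the Beurling transform, $\|\mu\|_\infty\le q$ and $1+q<p<1+1/q$, then $\operatorname{Id}-\mu\mathcal S$ is invertible on $L^p(\mathbb C)$, and the norm of the inverse is bounded in terms of $p$ and $q$.* The inverses on $L^2$ and $L^p$ agree on $L^2\cap L^p$. Indeed, with $t\mu$ in place of $\mu$, both are analytic in $t\in[0,1]$, and they agree for small $t$ by the Neumann series.

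The reduction to this theorem is classical; compare [16]. Fix $2<p<1+1/q$, and multiply $\vartheta$ by a constant so that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $u=\chi w$, where $\chi$ is a smooth cutoff equal to $1$ on $\Lambda$. Then
$$\nabla\cdot\vartheta\nabla u=\nabla\cdot(w\vartheta\nabla\chi)+g,$$
where $g$ is bounded in $L^2$, has compact support and has integral zero. Hence $\nabla\cdot\vartheta\nabla u=\nabla\cdot F$, with $F=w\vartheta\nabla\chi+\nabla\Delta^{-1}g$ bounded in $L^2\cap L^p$.

Write $\vartheta\nabla u-F=(\partial_2v,-\partial_1v)$ and $f=u+\mathrm iv$. Then
$$2|\bar\partial f|=|(\operatorname{Id}-\vartheta)\nabla u+F|,\qquad2|\partial f|=|(\operatorname{Id}+\vartheta)\nabla u-F|.$$
It follows that $|\bar\partial f|\le q|\partial f|+|F|$. Since $\partial f=\mathcal S\bar\partial f$, there is $\mu$ with $|\mu|\le q$ and $|(\operatorname{Id}-\mu\mathcal S)\bar\partial f|\le|F|$. Consequently,
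$$\|\nabla w\|_{L^p(\Lambda)}\le C_p\qquad\text{for }2<p<\frac{2\sqrt\kappa}{\sqrt\kappa-1}.$$
If $\kappa<4$, take $p=4$ in (C.2). Otherwise let $p$ approach the endpoint, at which $2(1-2/p)=2/\sqrt\kappa$. ∎

*Proof of Lemma 3.12.* First let $d=2$. Use polar coordinates $(r,\varphi)$ about $x_0=(1/4,1/2)$. Let $\vartheta_0$ have radial eigenvalue $a(\varphi)$ and angular eigenvalue $b(\varphi)$. We take the classical examples of Meyers [19] and Kellogg [13].

- In the first example, $a=\overline\vartheta$, $b=\overline\vartheta/\kappa'$ and $\alpha=1/\sqrt{\kappa'}$. Put $\chi(\varphi)=\cos\varphi$.
- In the second, $a=b=\overline\vartheta$ where $|\cos\varphi|>|\sin\varphi|$, and $a=b=\overline\vartheta/\kappa'$ elsewhere. Here $\tan^2(\alpha\pi/4)=1/\kappa'$. Put $\chi=\cos(\alpha\varphi)$ for $|\varphi|\le\pi/4$, and $\chi=\cot(\alpha\pi/4)\sin(\alpha(\pi/2-|\varphi|))$ for $\pi/4\le|\varphi|\le\pi/2$.

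In both cases, $\chi$ is positive on $(-\pi/2,\pi/2)$, vanishes at the endpoints, and solves $-(b\chi')'=\alpha^2a\chi$ weakly. We must show that $e_1$ actually contains the singularity $r^\alpha\chi$.

Let $x^*$ be the reflection of $x$ in the vertical line through $x_0$. The coefficient $\vartheta_0$ is invariant under this reflection. So $w(x)=e_1(x)-e_1(x^*)$ solves $-\Delta_{\vartheta_0}w=\lambda_1w$ on $O=(1/4,1/2)\times(0,1)$. It is positive on the right side of $O$ and zero on the other three sides.

The negative part $w^-$ therefore belongs to $H_0^1(O)$, and testing gives $\int\vartheta_0\nabla w^-\cdot\nabla w^-=\lambda_1\|w^-\|^2$. Extended by zero, $w^-$ must be a multiple of $e_1>0$, so it vanishes. By Harnack's inequality, $w>0$ on $O$.

For $e^t<1/4$, set
$$g(t)=\int_{-\pi/2}^{\pi/2}w(e^t,\varphi)\,a(\varphi)\chi(\varphi)\,d\varphi>0 .$$
In the variable $t=\log r$, we have $r^2\Delta_{\vartheta_0}=a\,\partial_t^2+\partial_\varphi b\,\partial_\varphi$. Testing the equation against $\chi$ gives, in the sense of distributions,
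$$g''-\alpha^2g=-\lambda_1e^{2t}\int w\chi\,d\varphi\le0 .$$
Fix $t_0=\log(1/8)$. For $t_1<t<t_0$, the maximum principle yields
$$g(t)\ge g(t_0)\,\frac{\sinh\alpha(t-t_1)}{\sinh\alpha(t_0-t_1)}.$$
Letting $t_1\to-\infty$ gives $g(t)\gtrsim e^{\alpha t}$. Since $w$ vanishes at $\varphi=\pm\pi/2$, Poincaré's inequality in $\varphi$ shows that
$$\int_{|x-x_0|<\delta}|\nabla e_1|^2\gtrsim\int_{-\infty}^{\log\delta}\!\int|\partial_\varphi w|^2\,d\varphi\,dt\gtrsim\int_{-\infty}^{\log\delta}g(t)^2\,dt\gtrsim\delta^{2\alpha}.$$
The disc meets boundedly many cells. One of them therefore carries energy $\gtrsim\delta^{2\alpha}$, which proves the claim for $d=2$.

For $d\ge3$, take the block matrix formed by the first example and $\overline\vartheta\operatorname{Id}_{d-2}$. Its principal eigenfunction is the planar one multiplied by sines in the remaining coordinates. At least $c\delta^{2-d}$ cells then carry energy $\gtrsim\delta^{d-2+2\alpha}$ each. Hence $\mathcal E_\delta(e_1)\gtrsim\delta^{d/2-1+2\alpha}$. ∎
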